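# Lotteries in Two-Item Auctions with Restricted Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a prior on one buyer's values for two items and ask how the optimal mechanism depends on the set of permissible allocations. For independent values on $[0,1]$ whose densities are log-concave and have nondecreasing elasticity, we show that lotteries are never needed under free disposal: for every compact, convex, downward-closed allocation set, some optimal mechanism offers only extreme points. For uniform values we solve the problem explicitly for every compact convex set of nonnegative allocations that permits selling nothing and selling some of each item alone. The solution uses at most two lotteries, and under free disposal its revenue is given by a formula in the support function of the set. Even for uniform values, the first result fails without free disposal and fails for three items.

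## 1. Introduction

A seller with one item and one buyer never needs to randomize [Myerson 1981]. With two items she sometimes does [Thanassoulis 2004; Manelli and Vincent 2006; Pavlov 2011], and much work has gone into conditions under which she does not. This work fixes the set of permissible allocations, or moves it within a small family, and varies the prior. Additive values are treated by Manelli and Vincent [2006], Tang and Wang [2017], Giannakopoulos and Koutsoupias [2018] and Thirumulanathan [2026]. Unit demand is treated by Pavlov [2011] and Haghpanah and Hartline [2015], and two identical units by Bikhchandani and Mishra [2022]. Zhong [2026] varies a complementarity premium, and reports that Chen and Gui [2026] characterize the optimal two-good menu in that one-parameter family for symmetric densities.

Kash and Frongillo [2016] made the allocation set $S$ an arbitrary parameter of the transport duality of Daskalakis et al. [2017]. Three of their four examples use the same prior, two uniform items, and each has a deterministic optimum. This suggests reversing the usual question:

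*Are there priors for which lotteries are useless whatever the allocation set?*

### 1.1 Free Disposal

For two items there are such priors, provided the seller can always withhold part of an allocation.

- Suppose the values are independent on $[0,1]$, with log-concave densities of nondecreasing elasticity. For every compact, convex, downward-closed $S$, some optimal mechanism offers only extreme points of $S$ (Theorem 3.1). This covers, for instance, multiple copies under any capacity constraint and partial substitutes.
- That mechanism is a zero set mechanism: it is determined by the set of types who buy nothing.
- The proof does not guess a mechanism. For suitable polygons, it shows that the first-order conditions of the best deterministic menu already imply Hall's condition for the dual matching.

### 1.2 Exact Solutions

For uniform values on $[0,1]^2$ we can say more.

- We give the optimal mechanism explicitly for every compact convex $S\subset\mathbb R^2_+$ that contains the origin and a nonzero point of each axis (Theorem 4.1). It is unique and uses at most two lotteries.
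- Under free disposal, we obtain a formula for the optimal revenue (Corollary 4.5).
- We show that Theorem 3.1 fails without free disposal, and fails for three items even with free disposal (Section 5).

## 2. Preliminaries

### 2.1 Menus

The buyer's type $x\in X=[0,1]^2$ has density $f(x)=f_1(x_1)f_2(x_2)$, and his value for an allocation $s$ is $s\cdot x$. The permissible allocations form a compact convex set $S\subset\mathbb R^2_+$ that contains $0$ and has nonempty interior. We call extreme points of $S$ *pure* and all other points *lotteries*. If $S$ is the convex hull of a compact set of deterministic allocations, every pure allocation is one of them. We say $S$ is *downward closed* if $0\le s'\le s\in S$ implies $s'\in S$.

Every truthful, individually rational mechanism is given by a *menu*: a compact set of options $(s,\pi)\in S\times\mathbb R$ that contains $(0,0)$. Its utility $u(x)=\max_{(s,\pi)}(s\cdot x-\pi)$ is convex on $\mathbb R^2$ and satisfies

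$$u\ge0,\qquad u(x)-u(y)\le \ell_S(x,y):=\max_{s\in S}s\cdot(x-y).\tag{1}$$

Its *zero set* is $Z=\{x\in X: u(x)=0\}$. We call it a *zero set mechanism* if $u(x)=\min_{z\in Z}\ell_S(x,z)$ on $X$.

Any sequence of menus with bounded allocations and prices has a subsequence that converges in the Hausdorff metric. Along it, utilities converge uniformly on $X$ and their gradients converge almost everywhere. Revenues therefore converge, even if the density also varies and converges uniformly.

### 2.2 Priors and Revenue

**Definition 2.1.** A density $f_i$ is *admissible* if it is positive and $C^1$ on $(0,1]$, the function $g_i=f_i'/f_i$ is nonincreasing, and the elasticity $xg_i(x)$ is nondecreasing.

Examples are the densities proportional to $(x+a)^be^{cx}$ with $a,b,c\ge0$. Supports $[0,b_i]$ are covered by rescaling $S$. Admissibility forces $g_i\ge0$, since a negative elasticity at some point would give $g_i(x)\to-\infty$ as $x\to0$.

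Let the *rim* $B$ be the union of the right and top edges of $X$. We order it from $(1,0)$ through the *corner* $(1,1)$ to $(0,1)$. Let $\beta$ be the measure with density $f$ along $B$, and put

$$\eta=3f+x\cdot\nabla f=(3+x_1g_1+x_2g_2)f.$$

Integration by parts [McAfee and McMillan 1988; Daskalakis et al. 2017] gives the revenue as

$$\int_X(x\cdot\nabla u-u)f\,dx=\int_X u\,d\mu,\qquad \mu=\beta-\eta\,dx.\tag{2}$$

We omit the customary atom at the origin, so $\mu(X)=-1$. *Mass* always means $\mu$-measure. All positive mass lies on the rim.

## 3. Free Disposal Makes Lotteries Unnecessary

**Theorem 3.1.** *Let $f_1,f_2$ be admissible and let $S$ be downward closed. Then some optimal mechanism offers only pure allocations and is a zero set mechanism.*

We prove the theorem through six lemmas, under two assumptions that a final limit removes.

- Each $f_i$ is positive and $C^1$ on $[0,1]$.
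- $S$ is a polygon with nonzero vertices $s^0,\dots,s^K$ in counterclockwise order, where $s^0$ and $s^K$ lie on the axes. Each edge $[s^{k-1},s^k]$ has a strictly positive outer normal $\theta^k$.

With $\theta^0=(0,-1)$ and $\theta^{K+1}=(-1,0)$, the normal cone at $s^k$ is $N_k=\mathrm{cone}(\theta^k,\theta^{k+1})$. "By symmetry" means by exchanging the two items.

### 3.1 Segments and Fans

For $z\in X$ and $b$ on the right edge, put $x_\lambda=z+\lambda(b-z)$ and

$$\Lambda(z,b)=1-(1-z_1)\int_0^1\frac{\eta(x_\lambda)}{f(b)}\,d\lambda,\qquad \Gamma(z,b)=1-(1-z_1)\int_0^1\frac{\eta(x_\lambda)}{f(b)}\,\lambda\,d\lambda .$$

For $b$ on the top edge, replace $z_1$ by $z_2$. Let $J$ be an arc of $B$. A region swept by parallel segments $[z(b),b]$, $b\in J$, of positive slope has mass $\int_J\Lambda(z(b),b)\,d\beta$. For $z\notin B$, the *fan* $T(z,J)=\bigcup_{b\in J}[z,b]$ has mass $\int_J\Gamma(z,b)\,d\beta$. An unnormalized $\Lambda$ for horizontal segments is the function $\Phi$ of Bikhchandani and Mishra [2022].

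**Lemma 3.2.**

*(a) $\Lambda\le\Gamma$.*

*(b) For a segment of positive slope, $\Lambda$ does not increase when the segment is prolonged within $X$ or translated along its edge toward the corner.*

*(c) $\Gamma(z,b)$ does not decrease as $b$ moves along either edge toward the corner.*

*Proof.* Part (a) and the claim about prolonging follow from $\eta>0$. For the rest, take $b=(1,t)$.

Under an upward translation, the factor $3+x_1g_1+x_2g_2$ does not decrease. Neither does $f_2(x_2)/f_2(t)$, because $x_2\le t$ and $f_2$ is log-concave. This proves (b).

For (c), note that $\frac{d}{d\lambda}[\lambda^2f(x_\lambda)]=\lambda\,(\eta-f-z\cdot\nabla f)(x_\lambda)$. Hence

$$\Gamma(z,b)=z_1-(1-z_1)\int_0^1\frac{f(x_\lambda)}{f(b)}\,\big(1+z_1g_1+z_2g_2\big)\,\lambda\,d\lambda,\tag{3}$$

with $g_1,g_2$ evaluated at the coordinates of $x_\lambda$. As $t$ grows, the first coordinate is fixed and the second, $y=(1-\lambda)z_2+\lambda t$, grows. So the positive factor in parentheses does not increase. The logarithmic derivative of $f_2(y)/f_2(t)$ is

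$$\lambda g_2(y)-g_2(t)\le\lambda g_2(\lambda t)-g_2(t)\le0,$$

by the two monotonicity conditions in turn. ∎

### 3.2 Balanced Menus

Offer each $s^k$ at a price $\pi_k$. Write $u_k(x)=s^k\cdot x-\pi_k$ and $u=\max(0,u_0,\dots,u_K)$, and define the *cells* $C_k=\{x\in X:u(x)=u_k(x)\}$. By the definition of a normal cone,

$$x\in C_k\ \text{ and }\ x'\in X\cap(x+N_k)\quad\Longrightarrow\quad x'\in C_k.\tag{4}$$

If $x'-x$ is interior to $N_k$, then option $k$ is the unique best option at $x'$.

Call the menu *balanced* if every cell has nonempty interior and mass zero. The mass condition is the first-order condition of Manelli and Vincent [2006], which Kash and Frongillo call "integrate to zero."

**Lemma 3.3.** *A balanced menu exists.*

*Proof.* Choose prices that maximize revenue. They exist, because subtracting $u(0)$ from $u$ shows that we may take $0\le\pi_k\le s^k_1+s^k_2$. Lower any unused price until its cell is nonempty. This does not change $u$ on $X$.

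Let $C_k'$ be the set where option $k$ is uniquely best. Lowering and raising $\pi_k$ in (2) gives $\mu(C_k)\le0\le\mu(C_k')$. The set $C_k\setminus C_k'$ has zero area, hence nonnegative mass. So $\mu(C_k)=0$.

Suppose $C_k$ has empty interior. The interior of $N_k$ contains a strictly positive vector, so $C_k\subset B$ by the strict form of (4). Being convex and of mass zero, $C_k$ is a single point $b$. On $X$, the piecewise affine function $u-u_k$ then lies between two positive multiples of $|x-b|$. Lowering $\pi_k$ by $\varepsilon$ gains order $\varepsilon^2$ on the rim and loses $O(\varepsilon^3)$ inside, a contradiction. ∎

Fix a balanced menu. Since $C_0$ and $C_K$ have interior points, $u>0$ on $B$. Every cell has $\beta(C_k)>0$, and for $j<k$ the difference $u_k-u_j$ strictly increases along $B$. So the cells cut $B$ into consecutive nondegenerate arcs $B_k=[b_k,b_{k+1}]$. Also $\mu(Z)=-1$, so $Z$ has interior points and all prices are positive.

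For $z\in C_k\setminus B$, the fan $T(z,B_k)$ lies in $C_k$ and contains all of its positive mass. Therefore

$$\mu(T(z,B_k))\ge0,\quad\text{strictly unless }T(z,B_k)=C_k.\tag{5}$$

**Lemma 3.4.** *If $l\ge j+2$, then $C_j\cap C_l$ contains no segment. Consequently*
$$C_k=\{x\in X:u_k(x)\ge\max(0,u_{k-1}(x),u_{k+1}(x))\},$$
*with nonexistent terms omitted.*

*Proof.* Suppose $z$ lies in the relative interior of such a segment. The segment has positive slope, so $z$ is interior to $X$. Let $J=[b_{j+1},b_l]$.

If $J$ has a nondegenerate part on the right edge, then $B_j$ lies in that edge. The triangle $T(z,B_j)$ is not all of $C_j$, since $z$ is not a vertex of $C_j$. By (5) and Lemma 3.2(c), $\Gamma(z,\cdot)>0$ on this part of $J$. By symmetry, using $C_l$, the same holds on the part of $J$ in the top edge. So $\mu(T(z,J))>0$.

Now let $j<k<l$. Option $k$ is uniquely best along any segment from an interior point of $C_k$ to an inner point of $B_k$. Such a segment cannot meet $[z,b_{j+1}]\subset C_j$ or $[z,b_l]\subset C_l$, so $C_k\subset T(z,J)$. These cells have mass zero and cover $J$. Hence $\mu(T(z,J))\le0$, a contradiction.

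The second claim follows because a polygon is cut out by the constraints that define its edges. ∎

### 3.3 Hall's Condition

A dual matching may pair $x$ with $y$ in $C_k$ only if $x-y\in N_k$. The next lemma is Hall's condition for such a matching.

**Lemma 3.5.** *If $U\subset C_k$ is relatively open and $(U+N_k)\cap X\subset U$, then $\mu(U)\ge0$.*

*Proof.* Let $P=\{x\in X:u_k(x)\ge0\}$, which is upward closed in $X$.

*Step 1: strips.* Let $k<K$. For $b\in B_k$, let $I_b$ be the part of the line $b+\mathbb R\theta^{k+1}$ that lies in $P$, and let $L(b)$ be its value of $\Lambda$. Translating $I_b$ toward the corner keeps it in $P$. So by Lemma 3.2(b), $L$ does not increase toward the corner along either edge.

By (4), the segments $I_b\cap C_k$ sweep out $C_k$. Shortening a segment raises $\Lambda$, so $\int_{B_k}L\,d\beta\le\mu(C_k)=0$. In particular, $L(b_{k+1})\le0$ if $B_k$ lies in the right edge.

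If $b_{k+1}$ lies on the top edge, apply the symmetric statement to $C_{k+1}$. Its segment at $b_{k+1}$ in direction $\theta^{k+1}$ is also $I_{b_{k+1}}$, so again $L(b_{k+1})\le0$. Hence $L\le0$ on the part of $B_k$ in the top edge. In every case, $\{L>0\}$ is an initial part of $B_k$, possibly empty.

For $q\in B_k$, let $E^+(q)$ be the set of points of $C_k$ whose ray in direction $\theta^{k+1}$ meets $B$ after $q$. We claim that

$$I_b\subset C_k\text{ for all }b\in B_k\text{ after }q\quad\Longrightarrow\quad\mu(E^+(q))\le0.\tag{6}$$

This is immediate if $L\le0$ after $q$. Otherwise $L>0$ before $q$, so $C_k\setminus E^+(q)$ has nonnegative mass, and the claim follows from $\mu(C_k)=0$.

For $k>0$, the symmetric claim holds for $E^-(p)$, the set of points of $C_k$ whose ray in direction $\theta^k$ meets $B$ before $p$.

*Step 2: arcs.* For $[p,q]\subset B_k$, put $W(p,q)=C_k\setminus(E^-(p)\cup E^+(q))$. When $k=0$ we take $p=b_0$ and $E^-=\emptyset$, and symmetrically when $k=K$. We show that $\mu(W(p,q))\ge0$.

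For $k=0$, Lemma 3.4 gives $I_b\subset C_0$ for all $b\in B_0$, so (6) applies. The case $k=K$ is symmetric.

Let $0<k<K$, and let $z$ be the intersection of the lines $p+\mathbb R\theta^k$ and $q+\mathbb R\theta^{k+1}$. Then $W(p,q)=C_k\cap(z+N_k)$.

Suppose first that $z_1\le0$, $z_2\le0$ or $u_k(z)\le0$. Then $P$ contains no point of $z-N_k$ other than possibly $z$. So every point of $P$ strictly above the second line lies above the first, and every point of $P$ strictly below the first lies below the second. Thus $E^-(p)$ and $E^+(q)$ are disjoint. By Lemma 3.4, both satisfy the hypothesis of (6) or its mirror image. Hence $\mu(W)\ge0$.

Now suppose the continuous function $\mu(W(p,q))$ has a negative minimum. At a minimizer, $z_1$, $z_2$ and $u_k(z)$ are positive and $p\ne q$. So $z\in C_k\setminus B$ and $W=T(z,[p,q])$. If $p$ precedes the corner, then $\Gamma(z,p)\ge0$, for one of two reasons.

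- If $p=b_k$, then $z\in C_{k-1}$, and we apply (5) and Lemma 3.2(c) to that cell.
- If $p\ne b_k$, moving $p$ slightly back adds to $W$ a strip of parallel segments converging to $[z,p]$. Minimality gives $\Lambda(z,p)\ge0$, and Lemma 3.2(a) applies.

By Lemma 3.2(c), $\Gamma(z,\cdot)\ge0$ on the part of $[p,q]$ in the right edge. By symmetry the same holds on the top edge. So $\mu(W)\ge0$, a contradiction.

*Step 3: general sets.* For $y\in U$, the set $(y+N_k)\cap B$ is an arc inside $U$. Assign $y$ to the component $J$ of $U\cap B$ that contains this arc. If $J$ has endpoints $p$ and $q$, the points assigned to it form a subset of $W(p,q)$ containing $J$. Their mass is therefore at least $\mu(W(p,q))\ge0$. Sum over the countably many components. ∎

**Lemma 3.6.** *A balanced menu is optimal.*

*Proof.* Let $v$ be the utility of any menu and put $d=v-u$. On $Z$ we have $d\ge0$ and the measure $\mu$ is nonpositive, so $\int_Zd\,d\mu\le0$.

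If $x,y\in C_k$ and $x-y\in N_k$, then $u(x)-u(y)=\ell_S(x,y)$, so $d(x)\le d(y)$ by (1). Each set $C_k\cap\{d<c\}$ therefore satisfies Lemma 3.5. Since $\mu(C_k)=0$,

$$\int_{C_k}d\,d\mu=-\int_{\mathbb R}\mu(C_k\cap\{d<c\})\,dc\le0 .$$

Summing and using (2) proves the lemma. ∎

### 3.4 The Zero Set

**Lemma 3.7.** *A balanced menu is a zero set mechanism.*

*Proof.* The set $Z$ is downward closed. Let $(a,0)$ be its rightmost point on the first axis.

*Step 1: $a\ge1/2$.* We show that each set $C_k\cap\{x_1>a\}$ has nonnegative mass. For $k<K$ this is Lemma 3.5.

For $k=K$, the common boundary of $C_{K-1}$ and $C_K$ runs from $b_K$ to $Z$ or to the second axis. If our set is nonempty, this boundary contains a point $z\notin B$ with $z_1=a$. Up to a null set, our set is then the fan $T(z,[b_K,(a,1)])$.

- If $\Gamma(z,(a,1))\ge0$, then $\Gamma(z,\cdot)\ge0$ on the part of this arc in the top edge. It is also nonnegative on any part in the right edge, by (5) for $C_{K-1}$ and Lemma 3.2(c).
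- If $\Gamma(z,(a,1))<0$, then $T(z,[(a,1),b_{K+1}])$ has negative mass. So does $C_K\cap\{x_1\le a\}$, which contains it and has the same rim. Our set is the rest of the cell.

Summing over $k$ and using that $f_1$ is nondecreasing,

$$0\le\mu(\{x_1>a\})=af_1(a)-\int_a^1f_1\le(2a-1)f_1(a).$$

*Step 2: $(a,0)\in C_0$.* Otherwise the leftmost point $y$ of $C_0$ on the first axis has $a<y_1<1$. By Lemma 3.4, $y\in C_1$ and $C_0=T(y,B_0)$. Formula (3) gives

$$(1-y_1)f_1(1)\,\Gamma(y,b_0)=\int_{y_1}^1(2y_1-x)f_1(x)\,dx>0.$$

If $B_0$ lies in the right edge, Lemma 3.2(c) now gives $\mu(C_0)>0$, which is false. If not, $B_1$ lies in the top edge. There the mirror image of (3) gives $\Gamma(y,\cdot)<0$, because $y_2=0$. This contradicts (5) for $C_1$.

By the strict form of (4), option $0$ is therefore uniquely best on the first axis outside $Z$. Symmetrically, option $K$ is uniquely best on the second.

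*Step 3.* Given $x\in C_k$, let $z$ minimize $u$ on $C_k\cap(x-N_k)$. Then $u(x)-u(z)=\ell_S(x,z)$. Suppose $u(z)>0$.

At most two options are best at $z$, and they are consecutive. We have seen this on the boundary of $X$. At an interior point, the best options of smallest and largest index share a boundary segment, so Lemma 3.4 applies.

We can therefore move $z$ within $C_k$ in a direction $-\theta$, for some nonzero $\theta\in N_k\cap\mathbb R^2_+$. We follow the common boundary if there is a tie, and the axis if $z$ is on one. This lowers $u$, a contradiction. So $z\in Z$, and (1) shows that it attains the minimum. ∎

*Proof of Theorem 3.1.* Let $f_i^n$ be proportional to $f_i\big(\frac{nx+1}{n+1}\big)$. These densities are admissible, positive and $C^1$ on $[0,1]$, and converge uniformly to $f_i$.

Take a finite $1/n$-dense set of extreme points of $S$ that includes the three on the axes. Multiply the two nonzero axis points by $1+1/n$, and let $S_n$ be the convex hull. This polygon satisfies our assumptions. Moreover $S_n\to S$, and $S\subset(1+\varepsilon_n)S_n$ for some $\varepsilon_n\to0$.

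Take a balanced menu for each $(f^n,S_n)$, and pass to a subsequence along which the menus and their zero sets converge. The limit offers only pure allocations, because the extreme points of a planar compact convex set form a closed set. It is optimal by Lemma 3.6, because any menu for $S$ can be scaled by $1/(1+\varepsilon_n)$ to a menu for $S_n$. The identity of Lemma 3.7 passes to the limit. ∎

## 4. Uniform Values

In this section $f=1$, so $\mu$ is length on the rim minus three times area. We drop free disposal and assume only that $S$ contains a nonzero point of each axis. The function

$$H(m)=\max_{s\in S}(s_1+ms_2),\qquad m\in\mathbb R,$$

is then positive, convex and nondecreasing.

We will cover the types outside the zero set by segments of mass zero, as in the bunching conditions of Rochet and Choné [1998]. The resulting differential equation can be integrated for every $S$. Its initial condition, which we call a *start*, is a triple $(c,m_0,t_0)$ of one of three kinds.

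1. $m_0=t_0=0$ and $0\le c\le H(0)$.
2. The point $s^*=(H(0),0)$ lies in $S$, and $m_0=0$, $c=H(0)$, $t_0>0$. Put $\delta=1/3$.
3. $m_0=-\kappa<0$, and $s^*\in S$ attains $H(m_0)$ with $s_2^*>0$. Let $r\in(0,\frac12)$ solve $3r^2+2r^3=\kappa s_2^*/s_1^*$, and put
$$\delta=\frac{1-2r}{3},\qquad c=(1-4r^2)s_1^*,\qquad t_0=\frac{\kappa\delta}{r}.$$

In kind 3, $H(m_0)=(1+r)^2(1-2r)s_1^*$, which exceeds $c$. For $m\ge m_0$, define

$$\sigma=\sqrt{1-\frac cH},\qquad h=\frac{1+\sigma}3,\qquad t(m)=t_0+\int_{m_0}^m\frac{(1+\sigma)^2}{6\sigma},\qquad z(m)=(1,t(m))-h(m)\,(1,m).$$

If $t(m_1)=1$ for some $m_1>0$, we call $z(m_1)$ the *tip* of the start. The start then supplies the following options.

- For each $m\in(m_0,m_1)$, an extreme point $s(m)$ attaining $H(m)$, at price $s(m)\cdot z(m)$.
- In kinds 2 and 3, the allocation $s^*$ at price $(1-\delta)s_1^*$.

*Mirrored* starts are defined by exchanging the items, and their data carry tildes.

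**Theorem 4.1.** *Let values be uniform on $[0,1]^2$, and let $S\subset\mathbb R_+^2$ be compact and convex and contain $0$ and a nonzero point of each axis. There are a start and a mirrored start with the same tip. For any such pair, the closure of their options, together with $(0,0)$, is an optimal menu. It is a zero set mechanism and offers at most two lotteries. Every optimal mechanism has the same utility on $X$.*

The proof has three parts: existence, geometry and the dual certificate.

**Lemma 4.2.** *Some start and some mirrored start have the same tip.*

*Proof.* We move continuously through starts, stopping when $t(1/2)$ first equals $1$. Begin with kind 1 and $c=0$, where $t(m)=2m/3$ and the tip is $(1/3,0)$. Raise $c$ to $H(0)$. Continuity of $t$ holds by monotone convergence. If we have not stopped and $(H(0),0)\in S$, continue with kind 2 and raise $t_0$.

Otherwise continue with kind 3. Let $(s^*,\kappa)$ travel along the lower boundary of $S$, beginning at its lowest rightmost point with $\kappa=0$, and let $\kappa$ sweep the normal cone at each vertex. As $\kappa\to0$, we have $t_0\to0$ and $c\to H(0)$. The bound $\sigma(m)^2\ge s_2^*(m-m_0)/H(m)$ gives continuity of $t$ by dominated convergence.

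Eventually $s_2^*\to0$ or $\kappa\to\infty$, so $\kappa/r\to\infty$. Also $\delta$ stays away from $0$, because $H$ is bounded below by a positive constant. Thus $t_0\to\infty$, and we stop.

Since $t'\ge2/3$, the slope $m_1$ lies in $[1/2,3/2]$ and varies continuously. The tip $(1-h,1-m_1h)$ stays in the strip $1/3\le x_1\le2/3$, and it ends with $x_2\ge2/3$. It therefore crosses the square $[1/3,2/3]^2$ from bottom to top. The mirrored tip crosses this square from left to right, so the two paths meet. ∎

Fix such a pair, and let $u$ be the utility of its menu. Differentiation gives, almost everywhere,

$$z'=\frac{t'-h}{H}\,(-s_2,s_1),\qquad (Hh)'=s_2t',\qquad (3h-1)t'=\tfrac32h^2,\tag{7}$$

where $s=s(m)$ and $t'\ge2/3\ge h$. The last two identities say that $Hh(2-3h)=c/3$ is conserved.

In kinds 2 and 3, a direct substitution gives $s^*\cdot z(m_0)=(1-\delta)s_1^*$. In kind 3 it uses $\sigma(m_0)=r/(1+r)$. We call the quadrilateral with vertices $(1-\delta,0)$, $(1,0)$, $(1,t_0)$ and $z(m_0)$ the *foot*.

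Consider the curve that runs straight from $(1-\delta,0)$ to $z(m_0)$, follows $z(m)$ to the tip, and returns along the mirrored curve to the second axis. In kind 1 the straight piece is absent.

**Lemma 4.3.** *The utility $u$ vanishes on and below this curve. The rest of $X$ is tiled by the segments $[z(m),(1,t(m))]$, the segments in direction $(1,m_0)$ that cross the foot, and their mirrored counterparts. On each such segment, $u(x)=\ell_S(x,z)$, where $z$ is its endpoint on the curve.*

*Proof.* Each point of the curve carries an allocation $s$, and by (7) the velocity there is a nonnegative multiple of $(-s_2,s_1)$.

These allocations turn counterclockwise. Indeed, if $s,\bar s$ attain $H(m),H(\bar m)$ with $m<\bar m$, then $s_2\le\bar s_2$ and

$$s_1\bar s_2-s_2\bar s_1\ge H(m)(\bar s_2-s_2)\ge0.$$

At the tip, compare both sides with a maximizer for $m_1$.

It follows that $s\cdot z$ is maximized along the curve at the point carrying $s$, where it equals the price of $s$. So $u=0$ on and below the curve. On a segment, the option carried by its endpoint gives $u(x)\ge\ell_S(x,z)$, and (1) gives the reverse inequality.

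For the tiling, consider the map $(m,w)\mapsto(1-w,\,t(m)-mw)$ for $0\le w<h(m)$. Its Jacobian is $t'-w>0$. Since $h$ is nondecreasing, the values of $m$ allowed for a fixed $w$ form an interval ending at $m_1$. On this interval the second coordinate strictly increases. So on each vertical line, the map covers exactly once the stretch from the curve, or the first segment, up to the segment joining the tip to the corner. The foot fills the remainder on this side. ∎

**Lemma 4.4.** *For the utility $v$ of any menu, $\int v\,d\mu\le\int u\,d\mu$, with equality only if $v=u$ on $X$.*

*Proof.* Put $d=v-u$. Below the curve, $d\ge0$ and $\mu$ is negative. By (1) and Lemma 4.3, $d$ does not increase outward along any segment.

The last identity in (7) says that $\int_0^h3(t'-w)\,dw=t'$. So the segments $[z(m),(1,t(m))]$ contribute

$$\int_{m_0}^{m_1}\!\int_0^{h}3\big[d(1,t)-d(1-w,\,t-mw)\big](t'-w)\,dw\,dm\le0$$

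to $\int d\,d\mu$.

Project the foot in direction $(1,m_0)$ onto the line $\{(1,\tau)\}$, and let $\rho$ be the density of the projected mass. Put

$$\phi(\tau)=v(1,\tau)-s^*\cdot(1,\tau)+(1-\delta)s_1^*.$$

This function is convex. By (1), $d(x)\ge\phi(\tau)$ whenever $x$ projects to $\tau$, with equality on the rim. So the foot contributes at most $\int\phi\rho$. In kind 2, $\rho=0$.

In kind 3, the horizontal extent of the segments is piecewise linear in $\tau$. It equals $0$ at $\tau=-rt_0$, $\frac1{3(1+r)^2}$ at $\tau=0$, and $\frac{1+2r}{3(1+r)}$ at $\tau=t_0$. With $\tau=t_0\xi$, this gives

$$(1+r)^2\rho=\begin{cases}-(1+\xi/r),&-r\le\xi<0,\\ r(2+r)-r(3+2r)\xi,&0\le\xi\le1.\end{cases}$$

The two pieces have integrals $-r/2$ and $r/2$ in $\xi$, and first moments $r^2/6$ and $-r^2/6$. So $\rho$ annihilates affine functions, and its signs are $-,+,-$. Subtracting from $\phi$ its chord through the two sign changes shows that $\int\phi\rho\le0$. This is the usual mass-shuffling argument [Daskalakis et al. 2017; Thirumulanathan et al. 2019].

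The mirrored side is identical. Equality forces $d=0$ below the curve and $d$ constant on almost every segment. Every segment begins on the curve, so $d=0$. ∎

*Proof of Theorem 4.1.* Combine the three lemmas. Only $s^*$ and its mirrored counterpart can be lotteries. ∎

Under free disposal, the starts can be found by optimization. Define

$$V(k)=\max_{0\le c\le H(0)}\left\{\frac c6+\frac1{54}\int_0^kH(m)\Big(1+\sqrt{1-c/H(m)}\Big)^3dm\right\},$$

and define $\tilde V$ in the same way from $\tilde H(m)=\max_{s\in S}(ms_1+s_2)$.

**Corollary 4.5.** *For uniform values and downward-closed $S$, the optimal revenue is*
$$\min_{k>0}\ \big[V(k)+\tilde V(1/k)\big].$$

*Proof.* The $c$-derivative of the expression in braces is

$$\frac16\Big(1-\int_0^k\frac{(1+\sigma)^2}{6\sigma}\,dm\Big),$$

which strictly decreases in $c$. So the maximizer is unique. For $k\ge3/2$ it is $c=0$. For $k<3/2$ it is positive and defines a start of kind 1 or 2 with $m_1=k$.

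By the envelope theorem and $\tilde H(1/k)=H(k)/k$, the derivative of $V(k)+\tilde V(1/k)$ is $\frac12H(k)(h^3-\tilde h^3/k^3)$, where $h=h(k)$ and $\tilde h=\tilde h(1/k)$. This is positive for $k\ge3/2$, and by symmetry negative for $k\le2/3$. So the minimum is attained at some $k\in(2/3,3/2)$ with $\tilde h=kh$. This says that the two tips agree.

By Lemma 4.3 and (7), the first side contributes revenue

$$\frac{ct_0}6+\int_0^kH\Big(\tfrac32h^2t'-h^3\Big)dm=\frac{ct_0}6+\int_0^k\Big(\frac c6\,t'+\frac12Hh^3\Big)dm=V(k).$$

The mirrored side contributes $\tilde V(1/k)$. ∎

## 5. Concrete Examples

When $S$ is symmetric, it suffices to find a start with $t(1)=1$. For $S=[0,1]^2$, the start of kind 2 with $t_0=(2-\sqrt2)/3$ works. It gives the classical prices of $2/3$ for each item and $(4-\sqrt2)/3$ for the bundle [Manelli and Vincent 2006]. The next two examples show the limits of Theorem 3.1.

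### 5.1 Two complementary items

Let $S_\alpha=\mathrm{conv}\{(0,0),(1,0),(0,1),(\alpha,\alpha)\}$ with $\alpha>1$. This set is not downward closed. It belongs to the family studied by Chen and Gui [2026] and Zhong [2026], and we include it as an illustration rather than as a new case.

**Proposition 5.1.** *Let values be uniform and $\alpha^*=(6+2\sqrt6)/9\approx1.211$. For $\alpha\ge\alpha^*$, pure bundling is optimal. For $1<\alpha<\alpha^*$, the optimal menu consists of the bundle and two lotteries, and no deterministic mechanism is optimal.*

*Proof.* A start of kind 3 with $s^*=(\alpha,\alpha)$ is available whenever $\kappa=3r^2+2r^3\le1-1/\alpha$. Integrating $(Hh)'=\alpha t'$ gives

$$t(1)=2h(1)-\delta=\tfrac13\big(1+2r+\sqrt{2+8r^2}\big).$$

This increases in $r$ and equals $1$ at $r^*=(\sqrt6-2)/2$. The value $r^*$ is available exactly when $\alpha\ge\alpha^*$. The menu is then the bundle at price $\alpha\sqrt{2/3}$.

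For $\alpha<\alpha^*$, fix $\kappa=1-1/\alpha$ and slide $s^*$ from $(\alpha,\alpha)$ toward $(1,0)$. Initially $r<r^*$, so $t(1)<1$. In the limit $t_0\to\infty$. So $t(1)=1$ for some $s^*$ strictly inside the edge. The uniqueness in Theorem 4.1 gives the last claim. ∎

The threshold is slightly below the value of about $1.24$ reported by Kash and Frongillo.

### 5.2 Three items, allocate at most two

**Proposition 5.2.** *Let three additive values be independent and uniform on $[0,1]$, $[0,1]$ and $[0,\varepsilon]$, and let at most two items be allocated. For all sufficiently small $\varepsilon>0$, no deterministic mechanism is optimal.*

*Proof.* Write the third value as $\varepsilon x_3$. Revenue is $\sum_i\int_{x_i=1}u-4\int_{[0,1]^3}u$. Let $u_\varepsilon$ be the utility of a best deterministic menu.

As $\varepsilon\to0$, any uniform limit of $u_\varepsilon$ is independent of $x_3$ and optimal for two additive uniform items. By Theorem 4.1, it is the classical mechanism above. In that mechanism the bundle cell and the zero set share a segment.

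On the face $x_3=1$, we have

$$u_\varepsilon=\max(a,\ x_1+a_1,\ x_2+a_2,\ x_1+x_2+a_{12})$$

for constants that converge to those of the classical mechanism. So for small $\varepsilon$, the first and last terms tie along a segment on which they beat the other two. The option containing items 1 and 2 excludes item 3. Hence, on the whole cube,

$$u_\varepsilon\ge x_1+x_2+a_{12}\qquad\text{and}\qquad u_\varepsilon\ge a-\varepsilon(1-x_3).$$

Add the even lottery between $\{1,3\}$ and $\{2,3\}$, priced to give utility

$$\tfrac12(a+x_1+x_2+a_{12})-\varepsilon(1-x_3)+\zeta .$$

It raises utility by at most $\zeta$, and only where $|x_1+x_2+a_{12}-a|<2\zeta$ and $\varepsilon(1-x_3)<2\zeta$. For fixed $\varepsilon$, the volume term therefore loses $O(\zeta^3)$. The face $x_3=1$ gains order $\zeta^2$, and the other faces lose nothing. For small $\zeta$, revenue increases. ∎

## 6. Discussion

### 6.1 First-Order Conditions Can Suffice

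In general, pricing each offered allocation optimally does not show that the right allocations are on offer. Lemma 3.6 gives a setting where it does. For the polygons and smooth admissible priors of Section 3, any menu that sells every vertex with positive probability and integrates to zero on each cell is optimal among all mechanisms. Giannakopoulos and Koutsoupias [2014] verify Hall's condition for a specific mechanism. Here it follows from balance alone, without knowing the prices.

### 6.2 Limitations

The elasticity condition in Theorem 3.1 cannot be dropped. Two additive items with the log-concave density $2(1-x)$ require lotteries [Daskalakis et al. 2017]. We do not know whether log-concavity can be dropped. Manelli and Vincent [2006] work with increasing elasticity in the additive case without assuming it, so our theorem does not contain theirs.

We also assume that the seller may allocate nothing, which excludes the "exactly one item" example of Kash and Frongillo. Finally, Proposition 5.2 rules out a direct extension to more items, but it leaves open which downward-closed sets in higher dimensions make lotteries unnecessary.

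## References

- S. Bikhchandani and D. Mishra. 2022. Selling two identical objects. *Journal of Economic Theory*. arXiv:2009.11545.
- Chen and Gui. 2026. Working paper, as described in Zhong [2026, Section 1.1].
- C. Daskalakis, A. Deckelbaum and C. Tzamos. 2017. Strong duality for a multiple-good monopolist. *Econometrica* 85, 735–767.
- Y. Giannakopoulos and E. Koutsoupias. 2014. Duality and optimality of auctions for uniform distributions. *ACM EC*.
- Y. Giannakopoulos and E. Koutsoupias. 2018. Selling two goods optimally. *Information and Computation*.
- N. Haghpanah and J. Hartline. 2015. Multi-dimensional virtual values and second-degree price discrimination. arXiv:1404.1341.
- I. A. Kash and R. M. Frongillo. 2016. Optimal auctions with restricted allocations. *ACM EC*. arXiv:1606.01610.
- A. M. Manelli and D. R. Vincent. 2006. Bundling as an optimal selling mechanism for a multiple-good monopolist. *Journal of Economic Theory* 127, 1–35.
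- R. P. McAfee and J. McMillan. 1988. Multidimensional incentive compatibility and mechanism design. *Journal of Economic Theory* 46.
- R. B. Myerson. 1981. Optimal auction design. *Mathematics of Operations Research* 6.
- G. Pavlov. 2011. Optimal mechanism for selling two goods. *B.E. Journal of Theoretical Economics* 11.
- J.-C. Rochet and P. Choné. 1998. Ironing, sweeping, and multidimensional screening. *Econometrica* 66.
- P. Tang and Z. Wang. 2017. Optimal mechanisms with simple menus. *Journal of Mathematical Economics*.
- J. Thanassoulis. 2004. Haggling over substitutes. *Journal of Economic Theory* 117.
- D. Thirumulanathan. 2026. On deterministic optimal mechanisms in a two-item setting for distributions with nondecreasing density. arXiv:2608.22371.
- D. Thirumulanathan, R. Sundaresan and Y. Narahari. 2019. Optimal mechanisms for selling two items to a single buyer having uniformly distributed valuations. *Journal of Mathematical Economics*.
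- W. Zhong. 2026. Bundling complements. arXiv:2607.07982.
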